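# The I-projection of a normal distribution onto the MTP₂ class is hard to approximate

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H12, 60E15, 68Q17, 90C26

*Keywords:* Association; I-projection; M-matrix; MTP₂; Multivariate normal distribution; NP-hardness

**Abstract.** The I-projection of a normal distribution under linear inequalities on its covariances is a convex problem, and total positivity (MTP₂) has been proposed as a special case. We show that, unless P = NP, no polynomial-time method covers this case. From any graph we construct a normal distribution that satisfies every linear covariance inequality valid under MTP₂, yet whose divergence from the class of all MTP₂ densities encodes the vertex cover number. This divergence is therefore NP-hard to estimate within any factor below $\sqrt2$. In dimension $p$, under a sufficiently large bound $\kappa$ on the condition number, it is NP-hard to estimate with error $cp\ln\kappa$ for some $c>0$, and this order is sharp. For projection onto the *normal* MTP₂ distributions, an error $c(\kappa)p$ remains NP-hard to achieve for every $\kappa>1$, and there can be exponentially many solutions. For that class we also give a convex program whose approximation factor is $1+O((\kappa-1)^3)$ as $\kappa\downarrow1$.

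## 1. Introduction and preliminaries

Let $Q=N_p(0,\Gamma)$ with $\Gamma$ positive definite. An I-projection of $Q$ onto a class of probability measures minimizes the I-divergence $I(P|Q)=\int\ln(dP/dQ)\,dP$ over that class [4]. Bhattacharya [3] used Fenchel duality to compute I-projections under linear inequalities on the second moments,

$$\sum_{i,j}a^\ell_{ij}\sigma_{ij}\ge b_\ell,\qquad \ell=1,2,\dots \tag{1.1}$$

He named two special cases of this model: trends in longitudinal studies, and MTP₂.

A density $f$ is MTP₂ if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. A normal density has this property exactly when its inverse covariance matrix lies in the set $\mathcal M$ of positive definite matrices with nonpositive off-diagonal entries [7]. Lemma 3.6(b) of [3] represents the MTP₂ normal class by the inequalities $\sigma_{ij}\ge0$. As is well known, these describe the larger class of associated normal distributions [13]. We ask whether better inequalities, or a different algorithm, could deliver the MTP₂ case.

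Let $\mathcal T$ be the class of probability measures on $\mathbb R^p$ with an MTP₂ Lebesgue density, and let $\mathcal T_0$ consist of its centered normal members. Put

$$d(\Gamma)=\inf_{P\in\mathcal T}I(P|Q),\qquad d_0(\Gamma)=\inf_{P\in\mathcal T_0}I(P|Q),$$

and $\kappa(\Gamma)=\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma)$. The choice $P=N_p(0,\lambda_{\min}(\Gamma)I)$ gives

$$0\le d(\Gamma)\le d_0(\Gamma)\le \tfrac12\,p\ln\kappa(\Gamma). \tag{1.2}$$

In Section 2 we give examples on which every valid system (1.1) reports divergence zero, while $d$ and $d_0$ are arbitrarily large and encode a minimum vertex cover. For large condition numbers, unless P = NP, no polynomial-time estimate improves on the worst-case error of (1.2) by more than a constant factor. In Section 3 we show that $d_0$ remains hard to approximate when $\kappa(\Gamma)$ is bounded by any fixed number above one. Section 4 shows what convex programming can still achieve for $d_0$.

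Earlier work on estimation under MTP₂ concentrates on maximum likelihood, in which the arguments of the divergence are reversed. Over $\mathcal T_0$ that problem is convex [10,14,15]. Lauritzen and Zwiernik [11] impose association by an I-projection, which is again convex. By (1.3) below, computing $d_0$ is equivalent to maximizing a normal likelihood over covariance matrices in $\mathcal M$. This model was studied by Karlin and Rinott [7], and Soloff et al. [15, Section 4] pointed to its nonconvexity as a possible obstacle. Zwiernik et al. [16] identified the region in which the likelihood is concave in the covariance matrix, and that region guides Sections 3 and 4. Hardness is known for some discrete entropy problems [9], but we know of no earlier hardness result for $d$ or $d_0$.

Input matrices are rational. An estimate of $x$ *within a factor* $a$ is a number in $[x,ax]$, and *error* means additive error. Graphs are simple. We write $\tau(G)$ for the size of a minimum vertex cover and $\mu(G)$ for the size of a maximum cut. We call $G$ *subcubic* if all its degrees lie in $\{1,2,3\}$. Our reductions start from the following known results.

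**Theorem 1.1.** (a) ([1,2]) *There is $c_0>0$ such that, for subcubic graphs with $m$ edges, each of $\tau(G)$ and $\mu(G)$ is NP-hard to estimate with error $c_0m$.*

(b) ([8]) *For general graphs, $\tau(G)$ is NP-hard to estimate within any fixed factor below $\sqrt2$.*

Marginal and conditional densities of an MTP₂ density are MTP₂, and MTP₂ vectors are associated and have increasing regressions [6]. Thus, if $X$ has a law in $\mathcal T$ with finite second moments and $i,j,k$ are distinct, then

- (P1) $\operatorname{cov}(X_i,X_j|X_k)\ge0$ almost surely;
- (P2) $E(X_i|X_k=y)$ is nondecreasing in $y$ on a set of probability one.

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the semidefinite order. For $P=N_p(0,K^{-1})$ and $B=\Gamma^{-1}$,

$$2I(P|Q)=F_B(K)-\ln\det B-p,\qquad F_B(K)=\operatorname{tr}(BK^{-1})+\ln\det K, \tag{1.3}$$

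and $\nabla F_B(K)=K^{-1}-K^{-1}BK^{-1}$. The next lemma rests on two standard properties of M-matrices (see [5,15]), which we verify in the proof.

**Lemma 1.2.** *The function $F_B$ attains its minimum on $\mathcal M$. Every minimizer $K$ satisfies $K_{ii}\le B_{ii}$ for all $i$, and $K\preceq2\operatorname{diag}(B)$.*

**Proof.** The sublevel sets of $F_B$ are compact subsets of the positive definite cone, in which $\mathcal M$ is closed. Hence a minimizer $K$ exists. For $s>0$ and the coordinate vector $e_i$,

$$(K^{-1}+se_ie_i')^{-1}=K-\frac{sKe_ie_i'K}{1+sK_{ii}}.$$

The off-diagonal entries in row and column $i$ are divided by $1+sK_{ii}$, and the others do not increase. So this matrix lies in $\mathcal M$. Passing to it changes $F_B$ by $sB_{ii}-\ln(1+sK_{ii})$, and letting $s\downarrow0$ gives $K_{ii}\le B_{ii}$. Finally, with $|x|$ taken coordinatewise,

$$x'Kx\le x'Kx+|x|'K|x|\le2x'\operatorname{diag}(K)x.\qquad\square$$

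## 2. Total positivity and vertex covers

Let $G=(V,E)$ have $n$ vertices and $m$ edges, and let $p=n+m$ and $T\ge1$. Define $Q=N_p(0,\Gamma_{G,T})$ as the law of the variables

$$Z_i\quad(i\in V),\qquad Y_e=Z_i+Z_j+\xi_e\quad(e=\{i,j\}\in E), \tag{2.1}$$

where $Z_i\sim N(0,T^2)$ and $\xi_e\sim N(0,1)$ are all independent. We first show that linear inequalities cannot separate $Q$ from the MTP₂ class.

**Lemma 2.1.** *If a finite or infinite system (1.1) holds throughout $\mathcal T_0$, then it holds for $Q$. The I-projection of $Q$ under that system is therefore $Q$ itself.*

**Proof.** By (2.1), $\Gamma_{G,T}=p^{-1}\sum_{k=1}^pc_kc_k'$ for some nonnegative vectors $c_k$. For $\varepsilon>0$,

$$(c_kc_k'+\varepsilon I)^{-1}=\varepsilon^{-1}\{I-c_kc_k'/(\varepsilon+c_k'c_k)\}\in\mathcal M.$$

Thus $\Gamma_{G,T}+\varepsilon I$ is an average of matrices that satisfy the system. Let $\varepsilon\downarrow0$. □

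The true divergence is given by the following theorem. Its lower bound makes no normality assumption on $P$.

**Theorem 2.2.** *For every graph $G$ and every $T\ge1$,*

$$\tau(G)\ln T-8p\ \le\ d(\Gamma_{G,T})\ \le\ d_0(\Gamma_{G,T})\ \le\ \tau(G)\ln T+p.$$

**Proof.** Suppose $I(P|Q)<\infty$. Since $\exp(\varepsilon x'x)$ is $Q$-integrable for small $\varepsilon>0$, the measure $P$ has finite second moments. Its differential entropy $h(P)$ is then finite. With expectations under $P$, put

$$\eta_e=Y_e-Z_i-Z_j,\qquad r_e=(E\eta_e^2)^{1/2},\qquad z_i=(EZ_i^2)^{1/2}/T.$$

Then

$$I(P|Q)=-h(P)+\frac p2\ln2\pi+n\ln T+\frac12\sum_iz_i^2+\frac12\sum_er_e^2. \tag{2.2}$$

Let $\alpha=n-\tau(G)$, the size of a largest independent set.

*Upper bound.* Take an independent set $U$ of size $\alpha$. Under $P$, let the $Z_i$ be independent centered normal variables, with variance $T^2$ on $U$ and variance $1$ off $U$. Let $Y_e=\sum_{i\in e\cap U}Z_i+\xi_e$, with independent standard normal $\xi_e$. Each sum has at most one term, so $P\in\mathcal T_0$. Here $h(P)=\frac p2\ln(2\pi e)+\alpha\ln T$, $z_i\le1$ and $r_e^2\le3$. Thus (2.2) is at most $\tau(G)\ln T+m$.

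*Lower bound.* Let $P\in\mathcal T$ with $I(P|Q)<\infty$. Write $H$ for discrete entropy and $\lfloor Z\rfloor$ for the vector of integer parts of the $Z_i$. The map $(Z,Y)\mapsto(Z,\eta)$ preserves volume, and $h(Z)\le H(\lfloor Z\rfloor)$. Hence

$$h(P)\le H(\lfloor Z\rfloor)+\sum_e\left(\tfrac12\ln2\pi+\tfrac12+\ln r_e\right). \tag{2.3}$$

For an integer-valued variable $X$ and $a\ge1$, comparison with the distribution proportional to $\exp(-|k|/a)$ gives

$$H(X)\le E|X|/a+\ln(3a). \tag{2.4}$$

We shall recover $\lfloor Z\rfloor$ from at most $\alpha$ of its coordinates and a variable $\omega$ of small entropy. For $e=\{i,j\}$ with $i<j$, put

$$a_e=\lfloor E(Z_i|Y_e)\rfloor,\qquad b_e=\lfloor E(Z_j|Y_e)\rfloor.$$

By (P1),

$$E\operatorname{var}(Z_i|Y_e)+E\operatorname{var}(Z_j|Y_e)\le E\operatorname{var}(Z_i+Z_j|Y_e)\le r_e^2.$$

So the two offsets $\lfloor Z_i\rfloor-a_e$ and $\lfloor Z_j\rfloor-b_e$ have expected absolute values summing to at most $\sqrt2r_e+2$.

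By (P2), the pair $(a_e,b_e)$ lies almost surely in a fixed subset of $\mathbb Z^2$ that is totally ordered coordinatewise. Every point $(a,b)$ of such a set is the lowest in its column or the leftmost in its row. Otherwise the set would contain points $(a,b')$ and $(a',b)$ with $b'<b$ and $a'<a$, which are incomparable. If $(a_e,b_e)$ is the lowest in its column, direct $e$ from $i$ to $j$. Otherwise direct it from $j$ to $i$.

Let $\omega$ record all the directions and offsets. By (2.4) with $a=1$,

$$H(\omega)\le\sum_e(\sqrt2r_e+2+\ln18). \tag{2.5}$$

Given $\omega$, the coordinate of $\lfloor Z\rfloor$ at the tail of an edge determines the coordinate at its head. For example, if $e$ points from $i$ to $j$, then $\lfloor Z_i\rfloor$ determines $a_e$, hence $b_e$, hence $\lfloor Z_j\rfloor$.

From each strongly connected component that no edge enters, select the least vertex. The selected set $U(\omega)$ is independent, because an edge between two such components would enter one of them. Every vertex is reachable from $U(\omega)$. Given $\omega$, the vector $\lfloor Z\rfloor$ is therefore determined by its at most $\alpha$ coordinates in $U(\omega)$. Applying (2.4) conditionally, with $a=T$, gives

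$$H(\lfloor Z\rfloor\,|\,\omega)\le\alpha\ln T+\sum_{i\in V}(z_i+1+\ln3). \tag{2.6}$$

Combine (2.2), (2.3), (2.5) and (2.6), and use $\ln r_e\le r_e-1$. We obtain

$$I(P|Q)\ge\tau(G)\ln T+\sum_i\left(\frac{z_i^2}2-z_i-1-\ln3\right)+\sum_e\left(\frac{r_e^2}2-(1+\sqrt2)r_e-\frac32-\ln18\right).$$

Completing the squares shows that every summand exceeds $-8$. □

**Corollary 2.3.** *The following statements hold for both $d$ and $d_0$, even when $\Gamma$ is required to satisfy every inequality (1.1) valid on $\mathcal T_0$.*

(a) *There are absolute constants $c>0$ and $\kappa_0$ such that, for each fixed $\kappa\ge\kappa_0$, estimation with error $cp\ln\kappa$ is NP-hard on matrices with $\kappa(\Gamma)\le\kappa$.*

(b) *With no bound on the condition number, estimation within any fixed factor below $\sqrt2$ is NP-hard.*

**Proof.** Lemma 2.1 shows that $\Gamma_{G,T}$ meets the requirement.

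(a) The incidence matrix of a subcubic graph has operator norm at most $\sqrt6$. So the map $(Z,\xi)\mapsto(Z,Y)$ and its inverse have norm at most $1+\sqrt6$, and $\kappa(\Gamma_{G,T})\le144T^2$. Take $T=\lfloor\sqrt\kappa/12\rfloor$, for which $\ln T\ge\frac13\ln\kappa$ when $\kappa$ is large. Since $p\le3m$, an estimate with error $cp\ln\kappa$ yields $\tau(G)$ with error at most $(9c+72/\ln\kappa)m$. This is below $c_0m$ for small $c$ and large $\kappa_0$.

(b) Take $T=2^{p^2}$, which has polynomially many digits. If $G$ has an edge, both divergences equal $(1+O(1/p))\,\tau(G)\ln T$. Now apply Theorem 1.1(b). □

**Remark 2.4.** By (1.2), the order $p\ln\kappa$ in (a) cannot be increased. The reduction in (b) loses only a factor $1+O(1/p)$, so any stronger hardness factor for estimating $\tau(G)$ carries over. The recent preprint [12] raises the threshold for vertex cover to $2$.

## 3. Covariance matrices close to the identity

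The examples of Section 2 need a large condition number. For the normal class, the next theorem shows that no bound on the condition number removes the difficulty, apart from the trivial bound $\kappa=1$.

**Theorem 3.1.** *For every $\kappa>1$ there are $c(\kappa)>0$ and an integer $p_0$ with the following properties.*

(a) *On matrices with $\kappa(\Gamma)\le\kappa$, it is NP-hard to estimate $d_0(\Gamma)$ with error $c(\kappa)p$, or within the factor $1+c(\kappa)$.*

(b) *For every $j\ge1$ there is a $\Gamma$ of order $jp_0$, with $\kappa(\Gamma)\le\kappa$, such that $N(0,\Gamma)$ has at least $2^j$ I-projections onto $\mathcal T_0$.*

The function $F_B$ is convex on $\{K\preceq2B\}$ [16], and its minimizers on $\mathcal M$ satisfy $K\preceq2\operatorname{diag}(B)$. When $B$ is near $I$, only eigenvalues of $K$ near $2$ can therefore produce nonconvexity. We first construct one block with such an eigenvalue, and then join many copies of it.

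Fix a rational $\delta\in(0,1/500]$ with $(1+2\delta)/(1-2\delta)\le\kappa$. Let $q\ge32$ be a power of two, and let $J$ be the $q\times q$ matrix of ones. Let $\Omega$ be the Kronecker product of the Sylvester–Hadamard matrix of order $q/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It is symmetric, with entries $\pm1$, zero row sums and $\|\Omega\|_{\rm op}=\sqrt{2q}$. With $W=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, define

$$K_0=I-(1-\delta)\,W\otimes\frac{J+\Omega}q,\qquad 
\Lambda_0=\lambda_1I_2\otimes\frac{J-I}{q-1}+\lambda_2W\otimes\frac{J-\Omega}q,$$

$$B_0=K_0+K_0\Lambda_0K_0,$$

where $\lambda_1+\lambda_2=(1-\delta)/\delta^2$ and $\lambda_2-\lambda_1=(2-\delta)^{-2}$. Note that $\lambda_2>\lambda_1>12$. The matrix $\Lambda_0$ is entrywise nonnegative and vanishes wherever $K_0$ is nonzero. Put

$$u=(\mathbf 1',\mathbf 1')'/\sqrt{2q},\qquad v=(\mathbf 1',-\mathbf 1')'/\sqrt{2q}.$$

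**Lemma 3.2.** *If $q$ is large enough in terms of $\delta$, then $K_0\in\mathcal M$, and $K_0$ and $B_0$ have a common orthonormal eigenbasis $f_1=u,\ f_2=v,\ f_3,\dots,f_{2q}$. Their respective eigenvalues satisfy*

$$(k_1,b_1)=(\delta,1),\qquad(k_2,b_2)=(2-\delta,1-\delta),\qquad k_i,b_i\in[1-\delta,1+\delta]\quad(i\ge3).$$

**Proof.** Since $J\Omega=\Omega J=0$, the matrices $K_0$ and $\Lambda_0$ commute. The eigenvalues of $\Lambda_0$ at $u$ and $v$ are $\lambda_1+\lambda_2$ and $\lambda_1-\lambda_2$, which gives the first two pairs. On $\{u,v\}^\perp$, the operator norms of $K_0-I$ and $\Lambda_0$ are at most $\sqrt{2/q}$ and $\lambda_1/(q-1)+\lambda_2\sqrt{2/q}$. Both tend to zero as $q\to\infty$. □

Fix such a $q$. The second-order expansion of $F_B$ will involve the numbers

$$a_{ij}=\frac1{k_ik_j}\left(\frac{b_i}{k_i}+\frac{b_j}{k_j}-1\right).$$

By Lemma 3.2,

$$a_{11}=\frac{2-\delta}{\delta^3},\qquad a_{22}=-\frac{\delta}{(2-\delta)^3},\qquad a_{ij}>\frac1{10}\ \text{ for }(i,j)\ne(2,2). \tag{3.1}$$

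Put $x_0=1/(a_{11}+a_{22})\in(0,1)$.

Now let $G=(V,E)$ be subcubic with $m$ edges. We use one block for each element of $V\cup E$, so that $p=2q(|V|+m)\le6qm$. A *link* is an incident pair $(i,e)$, and there are $2m$ links. We need the following symmetric matrices indexed by $V\cup E$.

- For signs $s=(s_{ie})$ on the links, $D_s$ has entries $s_{ie}$ at the links and zeros elsewhere. We write $D_+$ when all signs are positive.
- The matrix $A$ has entry $1$ at pairs of adjacent vertices, $-1$ at pairs of distinct edges sharing a vertex, and $0$ elsewhere. Its entrywise absolute value is $|A|$.

For a small rational $\gamma>0$ and $t=\gamma^2$, set

$$K_*=I\otimes K_0,\qquad R=D_+\otimes uu',\qquad M=|A|\otimes uu'+A\otimes vv',$$

$$\Lambda=I\otimes\Lambda_0+\gamma M,\qquad B=K_*+K_*(\Lambda-tR)K_*. \tag{3.2}$$

These matrices are rational. The next lemma says that every minimizer of $F_B$ is close to one of the matrices

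$$K_s=K_*-tx_0(R+D_s\otimes vv').$$

In the rest of this section and in the Appendix, the constants $c,C$, those implied by $O(\cdot)$, and the meaning of "small $\gamma$" depend only on $\delta$ and $q$. In particular they do not depend on $G$.

**Lemma 3.3.** *For small $\gamma$, the spectrum of $B$ lies in $[1-2\delta,1+2\delta]$, every $K_s$ lies in $\mathcal M$, and*

$$F_B(K_s)=F_B(K_*)-2mx_0t^2+\gamma t^2x_0^2\left\{\frac{\operatorname{tr}(|A|D_+^2)}{\delta}+\frac{\operatorname{tr}(AD_s^2)}{2-\delta}\right\}+O(\gamma^2t^2m). \tag{3.3}$$

*Moreover, for every minimizer $K$ of $F_B$ on $\mathcal M$ there is an $s$ such that*

$$F_B(K)\ge F_B(K_s)+c\|K-K_s\|^2-C\gamma^2t^2m. \tag{3.4}$$

The proof is in the Appendix.

**Proof of Theorem 3.1.** Take $\Gamma=B^{-1}$, so that $\kappa(\Gamma)\le\kappa$.

(a) We have

$$\tfrac12\operatorname{tr}(AD_s^2)=\sum_{e=\{i,j\}}s_{ie}s_{je}-\sum_{i\in V}\ \sum_{\{e,e'\}:\,e\cap e'=\{i\}}s_{ie}s_{ie'}.$$

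If the at most three signs at a vertex disagree, changing one of them makes them agree. This raises the second sum by at least $2$ and the first by at most $2$. The minimum is therefore attained with a single sign at each vertex. It equals $m-2\mu(G)-w$, where $w$ is the number of pairs of edges sharing a vertex.

By Lemma 3.3, $\min_{\mathcal M}F_B=\min_sF_B(K_s)+O(\gamma^2t^2m)$. Hence (1.3) and (3.3) give

$$d_0(\Gamma)=\Phi(G)-\frac{2\gamma t^2x_0^2}{2-\delta}\,\mu(G)+O(\gamma^2t^2m).$$

Here $\Phi(G)$ is an explicit combination of $F_B(K_*)$, $\ln\det B$, $p$, $m$ and $w$, and it can be computed to any fixed accuracy in polynomial time. An estimate of $d_0(\Gamma)$ with error $\gamma^2t^2p$ thus yields $\mu(G)$ with error $O(\gamma m)$. For a small fixed $\gamma$, this is NP-hard by Theorem 1.1(a). By (1.2), an estimate within the factor $1+\varepsilon$ has error at most $\frac12\varepsilon p\ln\kappa$. This gives the multiplicative statement.

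(b) Let $G$ be a single edge and $p_0=6q$. Interchange the two halves of each block indexed by a vertex. This permutation preserves $B$ and $\mathcal M$, and it carries $K_s$ to $K_{-s}$. By (3.4), a minimizer $K$ satisfies $\|K-K_s\|=O(\gamma t)$ for some $s$, whereas $\|K_s-K_{-s}\|=4tx_0$. For small $\gamma$, the matrix $K$ and its image are thus distinct minimizers.

Now take the direct sum of $j$ copies of $\Gamma$. Replacing $P\in\mathcal T_0$ by the product of its $j$ marginals keeps it in $\mathcal T_0$ and does not increase $I(P|Q)$. So each of the $2^j$ products of the two solutions is an I-projection. □

For a centered normal sample with second-moment matrix $S$, the log-likelihood per observation is $-\frac12F_S(\Sigma)$ plus a constant. Taking $S=B$ shows that the nonconvexity noted in [15] is a real obstacle in the worst case.

**Corollary 3.4.** *For every $\kappa>1$, it is NP-hard to estimate with error $c(\kappa)p$ the maximum normal log-likelihood per observation under the constraints $\sigma_{ij}\le0$, $i\ne j$, given a matrix $S$ with $\kappa(S)\le\kappa$.* □

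## 4. A convex approximation

Theorem 3.1 rules out, unless P = NP, approximation factors arbitrarily close to one for a fixed $\kappa>1$. A factor that tends to one with $\kappa$ is nevertheless available.

Let $f(k)=1/k+\ln k-1$, so that $2I(P|Q)=\operatorname{tr}f(\Gamma^{1/2}K\Gamma^{1/2})$ for $P=N_p(0,K^{-1})$. Since $f''(k)=(2-k)/k^3$, the function $f$ is convex up to $2$ and concave afterwards. We replace the concave part by its tangent:

$$g(k)=f(k)\quad(k\le2),\qquad g(k)=k/4+\ln2-1\quad(k>2).$$

**Theorem 4.1.** *Let $\kappa(\Gamma)\le\kappa$. The function $K\mapsto\operatorname{tr}g(\Gamma^{1/2}K\Gamma^{1/2})$ is convex and attains its minimum on $\mathcal M$. Every minimizer $\tilde K$ satisfies*

$$I\big(N_p(0,\tilde K^{-1})\,|\,Q\big)\le\rho(\kappa)\,d_0(\Gamma),\qquad 
\rho(\kappa)=\frac{\kappa/2+\ln2-1}{1/(2\kappa)+\ln(2\kappa)-1}.$$

**Proof.** The function $g$ is convex, and so is its trace function. Since $g\ge f$, the sublevel sets are compact and the minimum is attained.

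On $[2,\infty)$, the function $g'f-gf'$ starts at zero and has derivative $-gf''\ge0$. So $g/f$ is nondecreasing there, and $g\le\rho(\kappa)f$ on $(0,2\kappa]$. By Lemma 1.2, a minimizer $K$ of $F_B$ on $\mathcal M$ satisfies $K\preceq2\kappa B$. Therefore

$$\operatorname{tr}f(\Gamma^{1/2}\tilde K\Gamma^{1/2})\le\operatorname{tr}g(\Gamma^{1/2}\tilde K\Gamma^{1/2})\le\operatorname{tr}g(\Gamma^{1/2}K\Gamma^{1/2})\le2\rho(\kappa)d_0(\Gamma).\qquad\square$$

Because $f$ and $g$ agree to second order at $2$, we have $\rho(\kappa)=1+O((\kappa-1)^3)$ as $\kappa\downarrow1$. Also $\rho(2)<1.09$, $\rho(10)<2.3$, and $\rho(\kappa)\sim\kappa/(2\ln\kappa)$ as $\kappa\to\infty$.

## 5. Final comments

The duality method of [3] handles association. Unless P = NP, neither it nor any other polynomial-time method extends to total positivity. Our lower bounds concern worst-case inputs, and they do not exclude good behavior on typical samples from an MTP₂ population.

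Two questions remain open. We do not know whether Theorem 3.1(a) holds for $d$ as well as $d_0$. Nor do we know whether $d_0$ can be approximated in polynomial time within a constant factor independent of the condition number.

## Appendix

**Proof of Lemma 3.3.** Put $\Sigma_*=K_*^{-1}$ and $B_*=I\otimes B_0$. Since $\|M\|_{\rm op}\le4$ and $\|R\|_{\rm op}\le3$, we have $\|B-B_*\|_{\rm op}=O(\gamma)$. This gives the claim about the spectrum. From (3.2),

$$\nabla F_B(K_*)=-\Lambda+tR,\qquad\Sigma_*B\Sigma_*=\Sigma_*B_*\Sigma_*+\gamma M-tR. \tag{A.1}$$

The matrix $\Lambda$ is entrywise nonnegative. It vanishes on the link blocks and wherever $K_*$ is nonzero.

*Step 1: small perturbations on the links.* Call a symmetric matrix $\Delta$ a *link matrix* if it vanishes outside the link blocks, and each block $\Delta_{ie}$ is entrywise nonpositive with $\|\Delta_{ie}\|\le1000t$. Then $\|\Delta\|_{\rm op}\le3000t\le\delta/2$ and $\|\Delta\|=O(t\sqrt m)$. In particular $K_*+\Delta\in\mathcal M$. Each $\Delta_s=K_s-K_*$ is a link matrix.

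The second-order term of $F_B$ at $K_*$ is

$$\operatorname{tr}(\Sigma_*B\Sigma_*\Delta\Sigma_*\Delta)-\tfrac12\operatorname{tr}(\Sigma_*\Delta\Sigma_*\Delta),$$

and the remainder is $O(\|\Delta\|_{\rm op}\|\Delta\|^2)=O(t^3m)$. Using (A.1), the eigenbasis of Lemma 3.2 and $t=\gamma^2$, we obtain

$$F_B(K_*+\Delta)-F_B(K_*)=t^2\sum_{(i,e)}\psi(-\Delta_{ie}/t)+\gamma\operatorname{tr}(M\Delta\Sigma_*\Delta)+O(\gamma^2t^2m), \tag{A.2}$$

where the sum is over links and

$$\psi(X)=\sum_{j,l}a_{jl}x_{jl}^2-2x_{11},\qquad x_{jl}=f_j'Xf_l.$$

We have $\psi(x_0(uu'\pm vv'))=-x_0$. Taking $\Delta=\Delta_s$ in (A.2) proves (3.3).

If $X$ is entrywise nonnegative, then $|x_{22}|\le x_{11}$, and hence $x_{11}^2-x_{22}^2\ge(x_{11}-|x_{22}|)^2$. Also,

$$\psi(X)=-x_0+\frac{(x_{11}-x_0)^2}{x_0}+|a_{22}|(x_{11}^2-x_{22}^2)+\sum_{(j,l)\ne(1,1),(2,2)}a_{jl}x_{jl}^2.$$

By (3.1), $\psi(X)+x_0$ is therefore at least a positive constant times $\min_\pm\|X-x_0(uu'\pm vv')\|^2$. Choose the nearer sign on each link, and call the result $s$. The first term on the right of (A.2) then exceeds its value at $\Delta_s$ by at least $2c\|\Delta-\Delta_s\|^2$. The second differs from its value at $\Delta_s$ by $O(\gamma t\sqrt m\,\|\Delta-\Delta_s\|)$. Thus

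$$F_B(K_*+\Delta)\ge F_B(K_s)+c\|\Delta-\Delta_s\|^2-O(\gamma^2t^2m). \tag{A.3}$$

*Step 2: a global inequality.* We claim that, for positive definite $K,L\preceq(2+4\delta)I$ and $\Theta=K-L$,

$$F_B(K)-F_B(L)-\langle\nabla F_B(L),\Theta\rangle\ge\tfrac1{24}\operatorname{tr}\{\Theta^2(2I-L)\}-\delta\|\Theta\|^2. \tag{A.4}$$

Put $b=1-2\delta$. The function $K\mapsto\operatorname{tr}\{(B-bI)K^{-1}\}$ is convex. It is therefore enough to prove (A.4) with $F_B(K)$ replaced by $\operatorname{tr}\varphi(K)$, where $\varphi(k)=b/k+\ln k$. Considering $k\le2b$ and $k>2b$ separately, we find

$$\varphi''(k)=\frac{2b-k}{k^3}\ge\frac{2-k}8-\frac{3\delta}2\qquad(0<k\le2+4\delta).$$

For $k,l$ in this range and $\theta\in[0,1]$, it follows that $\varphi''(l+\theta(k-l))\ge(1-\theta)(2-l)/8-2\delta$. Taylor's formula with integral remainder gives

$$\varphi(k)-\varphi(l)-\varphi'(l)(k-l)\ge\left(\frac{2-l}{24}-\delta\right)(k-l)^2.$$

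We pass to matrices as in the usual proof of Klein's inequality. Let $(k,y)$ and $(l,z)$ range over orthonormal systems of eigenpairs of $K$ and $L$. Multiply the last inequality by $(y'z)^2$ and sum. Since $\sum_{(k,y)}(y'z)^2(k-l)^2=\|\Theta z\|^2$, this proves (A.4).

*Step 3: the sign constraints.* Let $K$ minimize $F_B$ on $\mathcal M$. By Lemma 1.2, its diagonal entries are at most $1+2\delta$, and $K\preceq(2+4\delta)I$. Let $\Delta$ be the link matrix formed from those link blocks of $K$ whose norm is at most $1000t$. Put

$$L=K_*+\Delta,\qquad\Theta=K-L,\qquad\ell=-\langle\Lambda,\Theta\rangle,$$

$$\Pi=I\otimes vv',\qquad\Theta^\circ=\Theta-\Pi\Theta\Pi.$$

We show that

$$\ell\ge0\qquad\text{and}\qquad\|\Theta\|^2\le5\|\Theta^\circ\|^2+\ell. \tag{A.5}$$

In the rest of this step, $a,b\in V\cup E$ index blocks. For $a\ne b$, the block $\Theta_{ab}$ is nonpositive, so $|v'\Theta_{ab}v|\le|u'\Theta_{ab}u|$.

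For the diagonal blocks, let $w_a=-q^{-1}\langle I_2\otimes(J-I),K_{aa}\rangle\ge0$. From $0\le\mathbf 1'K_{aa}\mathbf 1\le\operatorname{tr}K_{aa}-qw_a$ we get $w_a\le3$. Since $uu'+vv'=I_2\otimes J/q$,

$$v'\Theta_{aa}v=-u'\Theta_{aa}u+q^{-1}\operatorname{tr}\Theta_{aa}-w_a.$$

Consequently

$$(v'\Theta_{aa}v)^2\le3(u'\Theta_{aa}u)^2+(6/q)\|\Theta_{aa}\|^2+9w_a.$$

The matrix $\Theta$ is nonpositive on the support of $\Lambda$, so $\ell\ge\lambda_1\sum_aw_a\ge12\sum_aw_a$. Also $\sum_{a,b}(u'\Theta_{ab}u)^2\le\|\Theta^\circ\|^2$. Therefore

$$\|\Theta\|^2=\|\Theta^\circ\|^2+\sum_{a,b}(v'\Theta_{ab}v)^2\le4\|\Theta^\circ\|^2+\tfrac15\|\Theta\|^2+\tfrac34\ell,$$

and (A.5) follows.

*Step 4: conclusion.* Lemma 3.2 and $\|\Delta\|_{\rm op}\le\delta/2$ give $2I-L\succeq(1-2\delta)(I-\Pi)$. Since $\Theta$ is symmetric, $\|\Theta(I-\Pi)\|^2\ge\|\Theta^\circ\|^2/2$. By (A.5), the right side of (A.4) is thus at least

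$$\frac{\|\Theta^\circ\|^2}{50}-\delta\|\Theta\|^2\ge\frac{\|\Theta\|^2}{500}-\frac{\ell}{250}. \tag{A.6}$$

Next, expand the gradient at $K_*$ and replace $B$ by $B_*$ in the linear term:

$$\nabla F_B(L)=-\Lambda+tR+\Sigma_*(\Delta\Sigma_*B_*+B_*\Sigma_*\Delta-\Delta)\Sigma_*+\Xi,$$

where $\|\Xi\|=O((\gamma+t)\|\Delta\|)=O(\gamma t\sqrt m)$. The matrices $\Sigma_*$ and $B_*$ are block diagonal. So the third term is supported on the blocks retained in $\Delta$, and it is orthogonal to $\Theta$. Every nonzero link block of $\Theta$ has norm greater than $1000t$, which gives $t|\langle R,\Theta\rangle|\le\|\Theta\|^2/1000$. Hence

$$\langle\nabla F_B(L),\Theta\rangle\ge\ell-\frac{\|\Theta\|^2}{1000}-O(\gamma t\sqrt m\,\|\Theta\|).$$

Together with (A.4) and (A.6), this yields

$$F_B(K)\ge F_B(L)+\frac{\|\Theta\|^2}{2000}-O(\gamma^2t^2m).$$

Finally, apply (A.3) and use $\|K-K_s\|^2\le2\|\Theta\|^2+2\|\Delta-\Delta_s\|^2$. After decreasing $c$, we obtain (3.4). □
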